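\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\g}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\AR}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{IQC Stability with a Vanishing Frequency Margin\\
and the Associated Minimax Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The stability theorem for integral quadratic constraints (IQC) requires a
frequency inequality with a uniform margin. We determine what a frequency
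dependent margin $\e\ge0$ guarantees, for bounded measurable multipliers with
$\Pi_{11}\ge0\ge\Pi_{22}$ and bounded causal nonlinear uncertainty. Let $\e_*$
be the increasing rearrangement of $\e$. Solutions grow no faster than
$(1-d)^{-t}$ once $\int_0^d\e_*(s)\,ds/s$ exceeds a constant depending only on
the norms of the data. When this integral is below an absolute constant, a growth
rate of order $d$ can occur. Thus the distribution of the margin excludes
exponential instability exactly when the integral diverges (Osgood's condition).
If $\Pi_{22}\le0$ is replaced by the usual homotopy assumption, no vanishing
margin suffices. For weights with a square integrable logarithm, Osgood's
condition also gives an energy bound, and is the sharp condition, in terms of
distribution, for extending Megretski's minimax theorem to irrational
multipliers. For matrix multipliers satisfying two regularity assumptions, the
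minimax identity is equivalent to the absence of unstable poles in all loops of
Smirnov class systems separated by the multiplier.
\end{abstract}

\subsubsection*{Notation and Terminology}
$\DD$ is the open unit disc and $\TT$ is the unit circle, with normalized
Lebesgue measure $m$. Inequalities on $\TT$ are meant almost everywhere.
A {\sl signal} is a sequence $x(0),x(1),\dots$ in a separable complex Hilbert
space, and $P_T$ keeps its samples with $t<T$. A square summable signal is
identified with $\sum x(t)z^t\in H^2$. So $z$ is the unit delay, {\sl stable LTI
systems} are bounded analytic operator functions on $\DD$, and unstable poles lie
{\sl inside} $\DD$. A function of {\sl Smirnov class} is a bounded analytic
function divided by a bounded scalar outer one. A map $\Delta$ on signals is
{\sl causal} if $P_T\Delta=P_T\Delta P_T$ for all $T$.

A {\sl multiplier} is a bounded, strongly measurable, self-adjoint operator
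function $\Pi$ on $\TT$, with blocks $\Pi_{ik}$ matching $x=(v,w)$. Its quadratic
form is
\[ \s(v,w)=\int x^*\Pi x\,dm. \]
Real data are covered by letting nonlinear maps act separately on real and
imaginary parts.

For measurable $\e:\TT\to[0,1]$, let $\e_*$ be the nondecreasing function on
$(0,1]$ with the same distribution. The {\sl Osgood integral} of $\e$ is
\begin{equation}\label{I}
 I_\e(d)=\int_0^d\frac{\e_*(s)}{s}\,ds
 =\int_0^1\log_+\frac{d}{m\{\e<r\}}\,dr\qquad(0<d\le1).
\end{equation}
The two expressions agree by Fubini's theorem. An {\sl Osgood weight} is a
function $\rho:\TT\to(0,1]$ with $\log\rho\in L^2$ and $I_\rho(1)=\infty$.
Positive constants are Osgood weights. So is a weight whose only zero is of the
type $1/\log(1/|\theta|)$, where $z=e^{j\theta}$. A zero of the type
$1/\log^2(1/|\theta|)$ is too deep.

\section{The IQC Stability Theorem}

The theorem of Megretski and Rantzer \cite{MR} concerns the loop
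\begin{equation}\label{loop}
 v=Gw+f,\qquad w=\Delta v,
\end{equation}
where $G$ is stable LTI and $\Delta$ is bounded and causal. It proves stability
when, for all $\tau\in[0,1]$, the loop with $\tau\Delta$ is well posed and
$\s(v,\tau\Delta v)\ge0$ on $H^2$, provided that
\begin{equation}\label{fdi}
 \Pi_G:=\AR{G\\ I}^*\Pi\AR{G\\ I}\le-\e I\quad\text{on }\TT
\end{equation}
with a {\sl constant} $\e>0$. These inequalities immediately bound the square
summable solutions of \eqref{loop}. The difficulty is to bound all the others.

Megretski \cite{Meg} approached this difficulty through a minimax theorem for
rational multipliers with $\Pi_{11}\ge0\ge\Pi_{22}$, which converts infinite
horizon constraints into finite horizon ones. Later time domain treatments
\cite{Sei,SV,CS} use rational multipliers and strict frequency inequalities.
Some non-strict rational criteria are available as well; see \cite{Gan}.
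However, it is not enough for $\e(z)$ to be positive almost everywhere. Negative
imaginary systems are separated at every finite nonzero frequency, and still
need an additional condition on their static gains \cite{LP,KPR}.

This paper asks how much margin is really needed. The answer is the integral
\eqref{I}, familiar from Osgood's uniqueness test for differential equations.
The closest precedent known to us lies in probability: Rao \cite{Rao} relaxed
the sector condition for L\'evy processes by a divergent integral of the same
kind. All proofs are in the Appendix.

\subsection{Vanishing Margins in Discrete Time}

For $\g\ge1$, call $(\Pi,G,\Delta)$ a {\sl $\g$-loop} if $G$ is stable LTI,
$\Delta$ is causal, $\|\Pi\|_\infty\le\g$, $\|G\|_\infty\le\g$, and
\[ \Pi_{11}\ge0,\quad \Pi_{22}\le0,\qquad
 \|\Delta v\|\le\g\|v\|,\quad \s(v,\Delta v)\ge0\quad\forall\,v\in H^2. \]
We do not assume well-posedness, continuity or time invariance of $\Delta$, or
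any smoothness of $\Pi$ and $G$ on $\TT$.

\subsubsection{The Growth Rate}

\begin{thm}\label{thm:rate}
For every $\g\ge1$ there is a constant $C=C(\g)$ with the following property.
Let $(\Pi,G,\Delta)$ be a $\g$-loop, let $0<d<1$, and assume one of the following:
\begin{itemize}
\item[(a)] \eqref{fdi} holds with a function $\e:\TT\to[0,1]$ such that
$I_\e(d)>C$;
\item[(b)] for a constant $\e_0\in(0,1/2]$, the inequality $\Pi_G\le-\e_0I$ holds
outside a set of measure at most $d\,\e_0^{C/\e_0}$.
\end{itemize}
Then there is $K<\infty$ such that every solution of \eqref{loop} satisfies
\begin{equation}\label{disc}
 \sum_{t\ge0}(1-d)^{2t}|w(t)|^2\le K\sum_{t\ge0}(1-d)^{2t}|f(t)|^2 .
\end{equation}
\end{thm}

The constant $C$ does not depend on the dimensions of the signals. As an example
of (a), a margin $\min\{1,\theta^2/\nu^2\}$, which has a notch of width $\nu$,
permits only a growth rate $O(\nu)$. In (b) the frequency inequality may be
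violated on the exceptional set. A set of measure $s$ escapes $N$ independent
uniformly random frequency tests with probability $(1-s)^N$. So sampling gives a
confidence bound on the growth rate, without any modulus of continuity for $\Pi$
or $G$.

\subsubsection{Sharpness}

\begin{thm}\label{thm:sharp}
Let $\e_*:(0,1]\to[0,1]$ be nondecreasing, let
$\e(e^{j\theta})=\e_*(|\theta|/\pi)$, and suppose that $I_\e(d)\le1/400$.
Then there is a scalar real $3$-loop satisfying \eqref{fdi}, with $\Delta=G$
strictly causal and LTI, whose transfer function from $f$ to $w$ has a pole in
the interval $(0,1-d/64)$.
\end{thm}

Applied to a margin with the two values $0$ and $\e_0$, this also shows that an
exponential dependence on $1/\e_0$ in Theorem~\ref{thm:rate}(b) is unavoidable.
Since $I_\e(d)$ is either infinite for all $d$ or tends to zero with $d$, the two
theorems give an exact criterion.

\begin{cor}\label{cor:iff}
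For a nondecreasing $\e_*:(0,1]\to[0,1]$ the following are equivalent:
\begin{itemize}
\item[(a)] for all $\g$, every $\g$-loop satisfying \eqref{fdi} with a margin
whose rearrangement is $\e_*$ obeys a bound \eqref{disc} for each $d\in(0,1)$;
\item[(b)] $\int_0^1\e_*(s)\,ds/s=\infty$.
\end{itemize}
\end{cor}

\subsubsection{Homotopy Does Not Replace the Sign Condition}

When the margin is uniform, the homotopy assumptions of \cite{MR} make the
condition $\Pi_{22}\le0$ unnecessary. This is true for no other margin.

\begin{thm}\label{thm:hom}
Let $\e:\TT\to[0,1]$ be measurable, with essential infimum zero. There exist a
$2\times2$ multiplier with $\Pi_{11}\ge0$ and a bounded, strictly causal, linear
time varying $\Delta$ such that \eqref{fdi} holds for $G=1$ and
$\s(v,\tau\Delta v)\ge0$ for all $v\in H^2$, $\tau\in[0,1]$, but the impulse
response of \eqref{loop} satisfies $\sum2^{-t}|w(t)|=\infty$.
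\end{thm}

\subsubsection{An Energy Bound}

For Osgood weights, the bound which is obvious for square summable solutions
holds for all solutions, with the same constant. In the next statement both
systems may be nonlinear, and the margin is measured relative to $\Pi_{12}$.

\begin{thm}\label{thm:energy}
Let $H$ be stable LTI, let $\rho$ be an Osgood weight, and assume that
\begin{equation}\label{couple}
 \Pi_{22}\le0,\qquad
 \AR{\Pi_{11}&\rho\,\Pi_{12}\\ \rho\,\Pi_{21}&H^*H-\Pi_{22}}\ge0
 \quad\text{on }\TT .
\end{equation}
Let $\Delta$ and $G$ be causal maps such that, for some constants
$L\ge1$, $\alpha$, $\beta$ and all $v,w\in H^2$,
\[
\begin{aligned}
 \|\Delta v\|^2&\le L(1+\|v\|^2), &\qquad \s(v,\Delta v)&\ge-\alpha,\\
 \|Gw\|^2&\le L(1+\|w\|^2), &\qquad \s(Gw,w)+\|Hw\|^2&\le\beta .
\end{aligned}
\]
Then all signals with $v=Gw$ and $w=\Delta v$ satisfy $\|Hw\|^2\le\alpha+\beta$.
\end{thm}

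\begin{cor}\label{cor:energy}
Let a $\g$-loop satisfy \eqref{fdi} with an Osgood weight $\e$, and let $H$ be a
scalar outer function with $|H|^2=\e$. Then all solutions of \eqref{loop} with
$f\in H^2$ satisfy
\[ \|Hw\|^2\le K(\g)\int\frac{|f|^2}{\e}\,dm. \]
If the right side is finite and $1/\e\in L^1$, then $w(t)\to0$.
\end{cor}

\subsection{Vanishing Margins in Continuous Time}

Now signals are locally square integrable functions on $[0,\infty)$, multipliers
are defined on the imaginary axis, and $|\{\cdot\}|$ is the Lebesgue measure of a
set of frequencies. The conditions below require the set where $\e$ or $\rho$ is
small to have finite measure.

\begin{thm}\label{thm:ct}
\begin{itemize}
\item[(a)] Let $a>0$. Suppose that a continuous time $\g$-loop satisfies
\eqref{fdi} with $0\le\e\le1$ and
\[ \int_0^1\log_+\frac{a}{|\{\e<r\}|}\,dr>C(\g), \]
or that $\Pi_G\le-\e_0I$, with $\e_0\in(0,1/2]$, outside a set of measure at most
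$a\,\e_0^{C/\e_0}$. Then $\|e^{-at}w\|\le K\|e^{-at}f\|$ for some $K$ and all
solutions.
\item[(b)] Theorem~\ref{thm:energy} holds in continuous time for every $\rho$ with
values in $(0,1]$ such that $\int_0^1\log_+(1/|\{\rho<r\}|)\,dr=\infty$ and
$\log\rho$ is square integrable on $\{\rho<r_0\}$ for some $r_0\in(0,1)$.
\end{itemize}
\end{thm}

\section{The Minimax Identity}

For $f\in H^2$ consider the game with payoff
\[ g(v,w)=\s(v,w)+2\re\int f^*x\,dm,\qquad x=(v,w)\in H^2 . \]
Call $f$ {\sl admissible} if $\inf_vg(v,0)>-\infty$ and $\sup_wg(0,w)<\infty$.
The minimax identity is
\begin{equation}\label{mm}
 \inf_v\sup_wg(v,w)=\sup_w\inf_vg(v,w).
\end{equation}
Megretski \cite{Meg} showed that convexity in $v$ and concavity in $w$ do not
imply \eqref{mm}. He proved \eqref{mm} for rational $\Pi$ with nonsingular
diagonal blocks when
\begin{equation}\label{sector}
 \AR{\Pi_{11}&\rho\,\Pi_{12}\\ \rho\,\Pi_{21}&-\Pi_{22}}\ge0\quad\text{on }\TT
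\end{equation}
for a constant $\rho>0$. His abstract argument requires the coupling between the
players to be a bounded operator in the norms defined by $\Pi_{11}$ and
$-\Pi_{22}$. Here the coupling may be unbounded.

\subsection{A Sharp Sufficient Condition}

\begin{thm}\label{thm:mm}
Let \eqref{sector} hold with an Osgood weight $\rho$. Then
\begin{itemize}
\item[(a)] \eqref{mm} holds, with a finite value, for every admissible $f$;
\item[(b)] for every $T$ and every signal $p$, the upper and lower values of $\s$
on $\{x\in H^2:P_Tx=P_Tp\}$ are finite and equal.
\end{itemize}
Conversely, if $\rho_*:(0,1]\to[0,1]$ is nondecreasing and
$\int_0^1\rho_*(s)\,ds/s<\infty$, then (a) fails for some $2\times2$ multiplier
satisfying \eqref{sector} with $\rho(e^{j\theta})=\rho_*(|\theta|/\pi)$.
\end{thm}

By the argument of \cite{Meg}, part (b) yields finite horizon constraints.
Suppose in addition that $\Pi=Y_1^*Y_1-Y_2^*Y_2$ with stable LTI filters $Y_i$,
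and that $v\mapsto Y_1(v,0)$ has dense range in $H^2$. Let $\Delta$ be causal, map
$H^2$ into $H^2$, and satisfy $\s(v,\Delta v)\ge-\alpha$. For $p=(v,\Delta v)$ the
upper value in (b) is at least $-\alpha$, while the lower value is at most
$\|P_TY_1p\|^2-\|P_TY_2p\|^2$. Hence this difference is at least $-\alpha$ for
every $T$.

\subsection{Minimax and Stability Are Equivalent}

For an individual multiplier, a minimax gap always corresponds to a loop which
passes the frequency test and is unstable or ill posed.

\begin{thm}\label{thm:eq}
Let $\Pi$ be a finite matrix multiplier with $\Pi_{11}>0>\Pi_{22}$ almost
everywhere. Assume that $\log|\det\Pi_{ii}|\in L^1$ for $i=1,2$, and that
$\Pi_{21}\Pi_{11}^{-1}\Pi_{12}$ and $\Pi_{12}\Pi_{22}^{-1}\Pi_{21}$ are bounded.
Then the following are equivalent:
\begin{itemize}
\item[(a)] \eqref{mm} holds for every admissible $f$;
\item[(b)] $\det(I-G\Delta)$ has no zeros in $\DD$ whenever $\Delta$ and $G$ are
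matrix functions of Smirnov class such that, for some constant $\kappa>0$,
\[ \AR{I\\ \Delta}^*\Pi\AR{I\\ \Delta}\ge0,\qquad
 \AR{G\\ I}^*\Pi\AR{G\\ I}\le\kappa\,\Pi_{22}\qquad\text{on }\TT. \]
\end{itemize}
\end{thm}

The multiplier in the counterexample of \cite{Meg} satisfies the assumptions of
this theorem.

Theorems~\ref{thm:mm}(a) and \ref{thm:eq} also hold in continuous time, with $\DD$
replaced by the right half plane and $dm$ by $d\omega/(\pi(1+\omega^2))$ in the
assumptions. Indeed, the Cayley transform identifies the two Hardy spaces
unitarily and takes multipliers to multipliers.

\section{Appendix}

We use three classical facts. A function of Smirnov class with bounded boundary
values is bounded. A bounded positive matrix function with integrable
$\log\det$ equals $N^*N$, where $N$ is bounded, square and outer; then $NH^2$ is
dense in $H^2$ and $N^{-1}$ is of Smirnov class \cite{RR}. Finally, by the
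Nehari--Page theorem \cite{Page}, if $\Omega\in L^\infty$ and
$\operatorname{dist}(\Omega u,H^2)\le\|u\|$ for all $u\in H^2$, then
$\|\Omega+Q\|_\infty\le1$ for some $Q\in H^\infty$.

\subsection{Saddle Points and Mean Values}

\subsubsection{Strictly Convex-Concave Games}

Associate with a multiplier the function
\[ \Phi=\AR{\Pi_{11}&\Pi_{12}\\ -\Pi_{21}&-\Pi_{22}},\qquad
 \re\Phi=\tfrac12(\Phi+\Phi^*)=\diag(\Pi_{11},-\Pi_{22}). \]
Suppose that $\re\Phi\ge\de I$ with $\de>0$. Let $E$ be either evaluation at a
point of $\DD$ or the map onto the first $T$ samples. By the Lax--Milgram lemma,
each set $\{x\in H^2:Ex=e\}$ contains a unique $x=(v,w)$ with
\begin{equation}\label{stat}
 \int(\Phi x)^*u\,dm=0\qquad\forall\,u\in\ker E .
\end{equation}
For every other $(v',w')$ in that set,
\begin{equation}\label{saddle}
 \s(v,w')\le\s(v,w),\qquad
 \s(v',w)=\s(v,w)+\int(v'-v)^*\Pi_{11}(v'-v)\,dm .
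\end{equation}
So $x$ is a saddle point, and $\s(v,w)$ is the value of the game on that set. The
next lemma is a form of $J$-spectral factorization. For the role of its rational
version in IQC theory, see \cite{Sei}.

\begin{lem}\label{lem:fact}
If $\re\Phi\ge\de I$, there exist a self-adjoint operator $\Gamma$ and an analytic
function $X$ on $\DD$ with invertible values such that
\begin{itemize}
\item[(a)] the value of $\s$ on $\{P_Tx=P_Tp\}$ is $\sum_{t<T}y(t)^*\Gamma y(t)$,
where $y=X^{-1}p$ as a power series;
\item[(b)] if $\omega$ is the harmonic measure of $z_0\in\DD$, the value of
$\int x^*\Pi x\,d\omega$ on $\{x(z_0)=x_0\}$ is $x_0^*W(z_0)x_0$, where
$W=(X^{-1})^*\Gamma X^{-1}$.
\end{itemize}
\end{lem}

\begin{pf}
The Toeplitz operator $A$ of $\Pi$ is invertible, since that of $\Phi$ is.
Condition \eqref{stat} says that $Ax$ lies in the range of $E^*$. Its unique
solvability shows that $EA^{-1}E^*$ is invertible, and that the value is
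$e^*(EA^{-1}E^*)^{-1}e$.

Let $E_z$ be evaluation at $z$ and let $S$ be the shift. Put $Y=A^{-1}E_0^*$,
$\Gamma=E_0Y$ and $X(z)=E_zY$. Since $S^*AS=A$,
\[ A^{-1}=SA^{-1}S^*+Y\Gamma^{-1}Y^*, \]
as one checks on the ranges of $AS$ and $E_0^*$, which span $H^2$. Iterating,
we see that the leading $T\times T$ block of $A^{-1}$ is
$X_T\diag(\Gamma^{-1})X_T^*$, where $X_T$ is the lower triangular Toeplitz matrix
of $X$. This gives (a). Also
\[ (1-|z|^2)E_zA^{-1}E_z^*=X(z)\Gamma^{-1}X(z)^*, \]
so every $X(z)$ is onto. Since $X(0)=\Gamma$ is invertible and $\DD$ is connected,
every $X(z)$ is invertible. Finally, $d\omega=|k|^2dm$ with
$k=\sqrt{1-|z_0|^2}/(1-\bar z_0z)$, and the substitution $x\mapsto kx$ gives (b).
\end{pf}

\subsubsection{A Mean Value Lemma}

The function $F=2z/(1-z)$ vanishes at the origin, although $\re F=-1$ on $\TT$.
An Osgood weight excludes this behavior. The outer cutoff in the first step of
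the proof comes from Aleksandrov's theorem on the $A$-integral \cite{Ale,CMR}.

\begin{lem}\label{lem:key}
Let $\rho$ be an Osgood weight and let $h$ be outer with $|h|=\rho$. Let
$F:\TT\to\CC$ satisfy $\rho F\in L^1$, $\re F\in L^1$, and $\int h\psi F\,dm=0$
for all $\psi\in H^\infty$. Then $\int\re F\,dm=0$.
\end{lem}

\begin{pf}
We have $hF\in zH^1$, so $F$ is of Smirnov class and $F(0)=0$. For $t>0$ let
$\psi$ be outer, with $|\psi|=\min\{1,t/|F|\}$ and $\psi(0)>0$. Then $\psi F$ is
bounded, so $\int\psi F\,dm=0$. Moreover,
\[ \|1-\psi\|^2\le2-2\psi(0)\le2\int\log_+(|F|/t)\,dm. \]
Therefore
\begin{align*}
 \Big|\int_{|F|\le t}F\,dm\Big|
 &\le\int_{|F|\le t}|1-\psi||F|\,dm+t\,m\{|F|>t\}\\
 &\le\frac t2\|1-\psi\|^2+\frac1{2t}\int_{|F|\le t}|F|^2dm+t\,m\{|F|>t\}
 \ \le\ 2\Theta(t),
\end{align*}
where $\Theta(t)=t\int\log(1+|F|^2/t^2)\,dm$. As $\re F\in L^1$, it suffices to
show that $\liminf_{t\to\infty}\Theta(t)=0$.

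Put $e=\rho|F|$ and
\[ J(u)=u\int\log(1+e^2/u^2)\,dm,\qquad \mu(r)=\int\log_+(r/\rho)\,dm. \]
The inequality $\log(1+a^2b^2)\le\log(1+a^2)+2\log_+b$ gives
\[ \Theta(u/r)\le J(u)/r+2u\mu(r)/r. \]
We have $\int_0^\infty J(u)\,du/u=\pi\|e\|_1<\infty$. For $r\le1$ we also have
$\mu(r)\le\|\log\rho\|_2\,m\{\rho<r\}^{1/2}$, so
$\int_0^1\log\mu(r)\,dr=-\infty$ by \eqref{I}.

Fix $\eta,u_0>0$. With respect to $dr\,du/u$, the set
\[ \{(r,u):\ 0<r\le1,\ u\ge u_0,\ u\mu(r)\le\eta r\} \]
has measure $\int_0^1\log_+[\eta r/(u_0\mu(r))]\,dr=\infty$. The set
$\{0<\eta r<J(u)\}$ has finite measure. At a point of the first set outside the
second, $t=u/r\ge u_0$ and $\Theta(t)\le3\eta$.
\end{pf}

\subsubsection{Normalization}\label{sec:norm}

Assume \eqref{couple}, and put $R=\diag(\Pi_{11},H^*H-\Pi_{22})$. By the
Cauchy--Schwarz inequality, $\rho|y^*\Phi x|\le2|R^{1/2}y||R^{1/2}x|$ pointwise.
Hence
\[ \Phi=R^{1/2}\Psi R^{1/2},\qquad \rho\|\Psi\|\le2,\qquad 0\le\re\Psi\le I, \]
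where $\Psi$ is the pointwise strong limit of
$(R+\eta I)^{-1/2}\Phi(R+\eta I)^{-1/2}$ as $\eta\downarrow0$.
Let $M$ be the closure of $R^{1/2}H^2$ in $L^2$. It is invariant under
multiplication by scalar $H^\infty$ functions. If $H=0$, then $R=\re\Phi$, and
$\re(\xi^*\Psi\xi)=|\xi|^2$ for $\xi\in M$.

Let $h$ be outer with $|h|=\rho$. Since $h(0)\ne0$, for every signal $p$ and every
$T$ there is a polynomial $\tilde p$ such that
\begin{equation}\label{q}
 q=h\tilde p\quad\text{satisfies}\quad P_Tq=P_Tp .
\end{equation}

\subsection{Stability Proofs}

\subsubsection{Proof of Theorem~\ref{thm:energy}}

Fix a solution $p=(v,w)$ and a horizon $T$, and take $q$ from \eqref{q}.
For $0<\de\le1$ let $x_\de=(v_\de,w_\de)$ be the saddle point of
$\s+\de(L\|v\|^2-\|w\|^2)$ on $q+z^TH^2$. With $\Lambda=\diag(LI,I)$,
\begin{equation}\label{statd}
 \int\big((\Phi+\de\Lambda)x_\de\big)^*u\,dm=0\qquad\forall\,u\in z^TH^2 .
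\end{equation}
By causality, $w'=\Delta v_\de$ and $v'=Gw_\de$ are allowed in \eqref{saddle}.
The assumptions on $\Delta$ and $G$ then give
\begin{equation}\label{pre}
 \|P_THw\|^2\le\|Hw_\de\|^2\le\alpha+\beta+\de L^2(2+\|w_\de\|^2).
\end{equation}
It remains to show that $\de\|x_\de\|^2\to0$ along a sequence $\de\to0$.

Put $\xi_\de=R^{1/2}x_\de$. Taking $u=x_\de-q$ in \eqref{statd} yields
\begin{equation}\label{en}
\begin{aligned}
 N_\de&:=\int\xi_\de^*(\re\Psi)\xi_\de\,dm+\de\int x_\de^*\Lambda x_\de\,dm\\
 &\phantom{:}=\re\int(\bar h\Psi\xi_\de)^*R^{1/2}\tilde p\,dm
 +\de\re\int x_\de^*\Lambda q\,dm .
\end{aligned}
\end{equation}
By \eqref{pre}, $\|\xi_\de\|^2\le N_\de+\|Hw_\de\|^2=O(1+N_\de)$. Since
$\bar h\Psi$ is bounded, the last line of \eqref{en} is $O(\sqrt{1+N_\de})$.
So $N_\de$ and $\|\xi_\de\|$ are bounded, and $\de x_\de\to0$.

Let $\xi$ be the weak limit of $\xi_\de$ along a sequence $\de\to0$. Then
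$\xi-R^{1/2}q\in z^TM$. Testing \eqref{statd} with $u\in hz^TH^2$ and passing to
the limit shows that $\bar h\Psi\xi\perp z^TM$. Consequently
\[ F=(\Psi\xi)^*(\xi-R^{1/2}q) \]
satisfies $\int h\psi F\,dm=0$ for all $\psi\in H^\infty$. Also $\rho F\in L^1$,
and
\[ \re F=\xi^*(\re\Psi)\xi-\re\big[(\bar h\Psi\xi)^*R^{1/2}\tilde p\big]\in L^1. \]
Lemma~\ref{lem:key} and \eqref{en} give
\[ \lim N_\de=\int\xi^*(\re\Psi)\xi\,dm
 \le\liminf\int\xi_\de^*(\re\Psi)\xi_\de\,dm, \]
where the inequality is weak lower semicontinuity. By the definition of $N_\de$,
this forces $\de\|x_\de\|^2\to0$. Now let $\de\to0$ and then $T\to\infty$ in
\eqref{pre}.

\subsubsection{Proof of Corollary~\ref{cor:energy}}

Add $k\e I$ to $\Pi_{11}$, where $k=1/(4\g^2)$. This preserves the constraint on
$\Delta$. For $x=(Gw+f,w)$ the new multiplier satisfies, pointwise,
\[ x^*\Pi x\le-\tfrac34\e|w|^2+K_1(|w||f|+|f|^2)
 \le-\tfrac12\e|w|^2+K_2|f|^2/\e, \]
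where $K_1,K_2$ depend only on $\g$. Apply Theorem~\ref{thm:energy} to the map
$w\mapsto Gw+f$, with the filter $H/\sqrt2$ and $\rho=k\e/\g$.
If $1/\e\in L^1$, then $1/H\in H^2$. Hence $w\in H^1$, and $w(t)\to0$ by the
Riemann--Lebesgue lemma.

\subsubsection{Proof of Theorem~\ref{thm:rate}}

The positive constants $c,C_1,C_2,\dots$ below depend only on $\g$. In case (b)
put $\e=0$. For $\de\in(0,1]$, to be chosen later, let
\[ \Pi_\de=\Pi+\diag\Big(\Big(\frac{\e}{2\g^2}+\de\g^2\Big)I,\ -\de I\Big). \]
The map $\Delta$ satisfies the IQC with $\Pi_\de$. Apply Lemma~\ref{lem:fact} to
$\Pi_\de$, and put $\lambda=1-d$.

\paragraph{Reduction to one point.}
Let $p=(v,\Delta v)$ be any trajectory of $\Delta$. By causality and the first
inequality in \eqref{saddle}, all the sums in Lemma~\ref{lem:fact}(a) are
nonnegative. Causality also gives $\|P_T\Delta v\|^2\le\g^2\|P_Tv\|^2$.
Sum both families of inequalities over $T\ge1$ with the weights
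$(1-\lambda^2)\lambda^{2T-2}$. It follows that the causal map
$\lambda^tv(t)\mapsto\lambda^t(\Delta v)(t)$ has gain at most $\g$ and satisfies
the IQC with the multiplier $W(\lambda z)$. By Lemma~\ref{lem:fact}(b),
$W_{11}\ge0\ge W_{22}$.

So Corollary~\ref{cor:energy}, applied to $G(\lambda z)$ with the constant margin
$\de$, proves \eqref{disc} once we know that
\begin{equation}\label{claim}
 x_0^*W(z_0)x_0\le-\de|w_0|^2\quad\text{whenever}\quad
 |z_0|=\lambda,\ \ x_0=(G(z_0)w_0,w_0).
\end{equation}

Suppose that \eqref{claim} fails for some $z_0$ and $w_0$. For the rest of this
proof, integrals and norms on $\TT$ refer to the harmonic measure
$\omega\le(2/d)m$ of $z_0$. Let $x=(v,w)$ be the saddle point in
Lemma~\ref{lem:fact}(b), scaled so that $\de\|w\|^2=1$. Its value exceeds
$-\de|w_0|^2\ge-1$. Taking $v'=Gw$ in \eqref{saddle} gives
\begin{equation}\label{star}
 \int\Big(\frac\e{2\g^2}+\de\Big)|Gw-v|^2-\int w^*\Pi_Gw-\frac12\int\e|w|^2
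 \le1+\g^4 .
\end{equation}
Let $F=(\Phi_\de x)^*x$, where $\Phi_\de$ corresponds to $\Pi_\de$. Stationarity
gives $\int\psi F=0$ for every $\psi\in H^\infty$ vanishing at $z_0$. Hence
\[ F\in H^1,\qquad F_0:=F(z_0)=\int F,\qquad
 \de|x|^2\le\re F\le|F|\le3\g^2|x|^2\ \text{ on }\TT. \]
In particular $\re F>0$ in $\DD$.

\paragraph{Case (a).}
Put $e=\e|F|$ and $\mu(r)=\omega\{\e<r\}$. By \eqref{star} and \eqref{fdi}, there
is $C_1\ge1$ with $\int\e|w|^2\le C_1$ and $\int e\le C_1$. Let $r_0=2C_1\de$.
Since $\de\|w\|^2=1$,
\begin{equation}\label{mass}
 \int_{\e<r_0}\re F\ge\de\int_{\e<r_0}|w|^2\ge\frac12 .
\end{equation}
Let $\eta=1/32$, and consider any $r\in[r_0,1]$ and $t$ with
\begin{equation}\label{range}
 t\ge(16C_1/r)^2/\eta,\qquad t\mu(r)\le\eta .
\end{equation}

We first bound $F_0$. For $t_1=4C_1/r$,
\[ \omega\{|F|>t_1\}\le\mu(r)+\omega\{e>4C_1\}\le1/2. \]
The function $t_1/(t_1+F)$ has nonnegative real part, which is at least $1/2$
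where $|F|\le t_1$. Taking its mean gives $1/4\le t_1/|F_0|$. Thus
$|F_0|\le16C_1/r$, and $|F_0|^2/t\le\eta$.

Next take the mean of the $H^1$ function $F^2/(t+F)$. We have
\[ \re\frac{F^2}{t+F}=\Big(1-\frac{t^2}{|t+F|^2}\Big)\re F
 -\frac{t|F|^2}{|t+F|^2},\qquad |t+F|^2\ge t^2+|F|^2. \]
By \eqref{mass} and \eqref{range}, $\int_{|F|>t}\re F\ge1/2-\eta\ge1/4$.
Therefore
\[ \frac18\le\frac{|F_0|^2}t+\int\frac{t|F|^2}{t^2+|F|^2}
 \le2\eta+\frac{J(rt)}r,\qquad J(u):=\int\frac{ue^2}{u^2+e^2}. \]
In the last step the set $\{\e<r\}$ contributes at most $t\mu(r)$, and
$|F|\le e/r$ elsewhere. So $r\le16J(u)$ whenever $r$ and $t=u/r$ satisfy
\eqref{range}.

Since $\int_0^\infty J(u)\,du/u=\frac\pi2\int e\le2C_1$, these pairs $(r,u)$ form
a set of measure at most $32C_1$ with respect to $dr\,du/u$. That is,
\[ \int_{r_0}^1\log_+\frac{\eta^2r^2}{256C_1^2\,\mu(r)}\,dr\le32C_1. \]
Using $\mu(r)\le2m\{\e<r\}/d$, we obtain
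\[ \int_{2C_1\de}^1\log_+\frac d{m\{\e<r\}}\,dr
 \le32C_1+\log\frac{512C_1^2}{\eta^2}+2. \]
Take $C$ at least as large as the right side. If $I_\e(d)>C$, this inequality is
false for a small $\de$ which does not depend on $z_0$ or $w_0$. This proves
\eqref{claim}.

\paragraph{Case (b).}
Let $\mathcal B$ be the exceptional set, and take $\de=\e_0/(2+\g^4)$. Since
$-\Pi_G\ge(\e_0-C_2\mathbf 1_{\mathcal B})I$, inequality \eqref{star} gives
\[ 1+\de\|Gw-v\|^2\le C_2\int_{\mathcal B}|w|^2\le C_2/\de. \]
Hence $|F_0|\le3\g^2\|x\|^2\le C_3\de^{-2}$.

With $c=1/(6\g^2)$ we have $|\arg F|\le\pi/2-2c\de$ on $\TT$, and hence in $\DD$. For $\nu=1+c\de/2$ it follows that $|\arg F^\nu|\le\pi/2-c\de$, so
$\re F^\nu\ge(c\de/2)|F|^\nu$. The mean value property and Fatou's lemma give the
classical bound $\int|F|^\nu\le2|F_0|^\nu/(c\de)$. By H\"older's inequality,
\[ 1\le C_2\int_{\mathcal B}|w|^2\le\frac{C_2}\de\int_{\mathcal B}|F|
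 \le C_4\,\de^{-4}\,\omega(\mathcal B)^{1-1/\nu}. \]
Here $\omega(\mathcal B)\le2\e_0^{C/\e_0}$ and $1-1/\nu\ge\e_0/C_5$. So the right
side is at most $C_6\,\e_0^{C/C_5-4}$. For $C$ large enough this is less than $1$
for all $\e_0\le1/2$, which proves \eqref{claim}.

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Write $\e(\theta)$ for $\e(e^{j\theta})$. For $n\ge0$ put $\theta_n=2^{-n}d$ and
$r_n=\theta_n/16$. By monotonicity,
\[ 128\sum_{n\ge0}\e(\theta_n)\le128\,I_\e(d)/\log2\le1/2. \]
Let $c_n=128\e(\theta_n)$ for $n\ge1$, and $c_0=2-\sum_{n\ge1}c_n\ge3/2$. Define
\[ U=\sum_{n\ge0}c_nU_n,\qquad U_n(z)=\frac{r_nz}{1-(1-r_n)z}. \]
At $z=e^{j\theta}$ the denominator of $U_n$ has squared modulus
$r_n^2+4(1-r_n)\sin^2(\theta/2)$. Therefore
\[ |U_n|\le\min\{1,2r_n/|\theta|\},\qquad
 \operatorname{sgn}(\theta)\im U_n\ge\frac{r_n|\sin\theta|}{r_n^2+\theta^2}. \]
In particular $|U|\le2$. If $|\theta|>\theta_0$, then $|U|\le1/4$. If
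$\theta_{n+1}<|\theta|\le\theta_n$, then $|\im U|\ge c_n/64\ge2\e(\theta)$.
In both cases
\[ \chi:=2\e(1-|U|^2)+4|\im U|\ge\e . \]
Take $\Delta=G=U$ and
\begin{equation}\label{ex}
 \Pi=2\AR{\e&-j\operatorname{sgn}\theta\\ j\operatorname{sgn}\theta&-\e}.
\end{equation}
The form $x^*\Pi x$ equals $\chi$ at $x=(1,U)$ and $-\chi$ at $x=(U,1)$. So this
is a $3$-loop satisfying \eqref{fdi}.

Finally, $U(0)=0$ and $U(1-r_0/4)\ge\frac32U_0(1-r_0/4)>1$. Hence $U(z_0)=1$ for
some $z_0\in(0,1-d/64)$, and $z_0$ is a pole of $U/(1-U^2)$.

\subsubsection{Proof of Theorem~\ref{thm:hom}}

Put $\|v\|_\e^2=\int\e|v|^2dm$. This seminorm is shift invariant, and it takes
arbitrarily small values on polynomials of unit norm. So there are unit vectors
$e_0,e_1,\dots\in H^2$, with disjoint finite supports in time, such that $e_t$
vanishes before time $6t+7$ and $\|e_t\|_\e\le46^{-t}/2$. The map
$Vv=\sum v(t)e_t$ is a strictly causal isometry. With $S$ the unit delay, let
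\[ \Delta=2(S+10V),\qquad \s(v,w)=16\|v-w\|^2-\|v\|_\e^2 . \]
Then $\Pi_{11}=16-\e\ge0$, and $\Pi_G=-\e$ for $G=1$.

Let $f=v-b(S+10V)v$, where $b=2\tau\in[0,2]$. Strict causality gives
$\|P_{t+1}v\|\le\|f\|+22\|P_tv\|$, and therefore
\begin{equation}\label{crude}
 |v(t)|\le23^t\|f\|.
\end{equation}
Suppose that $v\in H^2$. If $b\ge1/5$, then
$\|f\|\ge(10b-1-b)\|v\|\ge\frac45\|v\|_\e$. If $b\le1/5$, then \eqref{crude}
gives $\|Vv\|_\e\le\|f\|$, so $(1-b)\|v\|_\e\le3\|f\|$. In both cases
$\|v\|_\e\le4\|f\|$, which means that $\s(v,\tau\Delta v)\ge0$.

Now let $b=2$, and let $f$ be the unit impulse. If $\sum2^{-t}|v(t)|$ were finite,
evaluating the loop equation at $z=1/2$ would give
$1+20\sum_tv(t)e_t(1/2)=0$. But \eqref{crude} shows that
\[ 20\sum_t|v(t)||e_t(1/2)|\le20\sum_t23^t\,2^{-6t-6}<1. \]
So the series diverges for $v$, and hence for $w=v-f$.

\subsubsection{Proof of Theorem~\ref{thm:ct}}

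Cut the time axis into intervals of length $T$. A signal becomes a sequence with
values in $L^2(0,T)$, and norms and causality are preserved. At the discrete
frequency $\theta$, the lifted $\Pi$, $G$ and $H$ are simultaneously unitarily
equivalent to the direct sums of their values at the aliased frequencies
$(\theta+2\pi k)/T$, $k\in\mathbb Z$. So \eqref{fdi} holds for the lifted data
with the margin $\tilde\e$, the infimum of $\e$ over these frequencies, and
\[ m\{\tilde\e<r\}\le T\,|\{\e<r\}|/(2\pi). \]
The same bound applies to an exceptional set. Part (a) follows from
Theorem~\ref{thm:rate} with $T=1/a$ and $1-d=e^{-1}$.

For (b) take $T=1$ and define $\tilde\rho$ in the same way. Then
$I_{\tilde\rho}(1)=\infty$ by \eqref{I}, and
\[ \int\log^2\tilde\rho\,dm\le\log^2r_0+\int_{\rho<r_0}\log^2\rho\,d\omega<\infty. \]
So $\tilde\rho$ is an Osgood weight, and Theorem~\ref{thm:energy} applies.

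\subsection{Minimax Proofs}

We use Section~\ref{sec:norm} with $H=0$. Write $M=M_1\oplus M_2$ according to the
two players, and let $P_M$ be the orthogonal projection onto $M$. Admissibility
means that the linear part of $g$ is bounded in terms of $\xi=R^{1/2}x$. So it
equals $2\re\int(\ell_1^*\xi_1-\ell_2^*\xi_2)\,dm$ for some $\ell\in M$.

Suppose that $x=(v,w)\in H^2$ and $\Psi\xi\in L^2$, and put $y=P_M\Psi\xi+\ell$.
Completing squares gives
\begin{equation}\label{gap}
 \inf_{v'}g(v',w)=g(v,w)-\|y_1\|^2,\qquad
 \sup_{w'}g(v,w')=g(v,w)+\|y_2\|^2 .
\end{equation}
Thus the two sides of \eqref{mm} are finite and differ by at most $\|y\|^2$.

\subsubsection{Proof of Theorem~\ref{thm:mm}}

Formula \eqref{gap} applies to every $x\in hH^2$. So for (a) it suffices to show
that $P_M(h\Psi R^{1/2}H^2)$ is dense in $M$. Let $\zeta\in M$ be orthogonal to
this subspace. Since $h\Psi$ is bounded, $\int h\,\zeta^*\Psi\xi\,dm=0$ for all
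$\xi\in M$. Taking $\xi=\psi\zeta$ with $\psi\in H^\infty$, we see that
Lemma~\ref{lem:key} applies to $F=\zeta^*\Psi\zeta$. As $\re F=|\zeta|^2$, we get
$\zeta=0$.

For (b), take $q$ from \eqref{q}. Up to a constant, $x\mapsto\s(q+z^Tx)$ is a game
of the above form, with $\ell=P_M(z^{-T}h\Psi R^{1/2}\tilde p)$.

For the converse let $\e_*(s)=\max\{\rho_*(s),s\}$, and apply the construction of
Theorem~\ref{thm:sharp} with a small $d$. Multiply the multiplier \eqref{ex} by
$\e$. The result satisfies \eqref{sector} and the assumptions of
Theorem~\ref{thm:eq}. The pair $\Delta=G=U$ violates condition (b) of that
theorem, with $\kappa=1/2$. Hence \eqref{mm} fails for some admissible $f$.

\subsubsection{Proof of Theorem~\ref{thm:eq}}

Here $R=\re\Phi$, and the function $\Sigma=R^{-1/2}\Phi$ is bounded and invertible
almost everywhere. Hence \eqref{gap} holds for all $x\in H^2$, with
$y=P_M\Sigma x+\ell$. In particular both partial optimal values are continuous on
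$H^2$, and the gap between the two sides of \eqref{mm} equals
\begin{equation}\label{dist}
 \inf_{x\in H^2}\|P_M\Sigma x+\ell\|^2 .
\end{equation}

For $z_0\in\DD$ put $B=(z-z_0)/(1-\bar z_0z)$. Let $V_+(x_0)\ge V_-(x_0)$ be the
upper and lower values of $\s$ on $x_0+BH^2$, where $x_0=(v_0,w_0)$. Up to a
constant, this is the game with $\ell=P_M(\Sigma\bar Bx_0)$. Being finite partial
optima of a Hermitian form, $V_\pm$ are Hermitian forms.

Outer factorization of $\Pi_{11}$ shows that $\s(v,0)\ge c|v(z_0)|^2$ for some
$c>0$, and similarly $\s(0,w)\le-c|w(z_0)|^2$. Thus
\begin{equation}\label{axes}
 V_\pm(v_0,0)\ge c|v_0|^2,\qquad V_\pm(0,w_0)\le-c|w_0|^2 .
\end{equation}

\paragraph{(a)$\Rightarrow$(b).}
Suppose that $w_0=\Delta(z_0)v_0$ and $v_0=G(z_0)w_0\ne0$. Let $k_n$ be outer, with
$|k_n|=\min\{1,n/\|\Delta\|\}$ on $\TT$ and $k_n(z_0)>0$. If $v\in H^2$ and
$v(z_0)=v_0$, then $v_n=k_nv/k_n(z_0)$ tends to $v$ in $H^2$. The pair
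$(v_n,\Delta v_n)$ lies in $x_0+BH^2$, and $\s(v_n,\Delta v_n)\ge0$. By continuity
of the partial supremum, $V_+(x_0)\ge0$. The same argument for $G$ gives
$V_-(x_0)\le-\kappa c|w_0|^2<0$. So (a) fails.

\paragraph{(b)$\Rightarrow$(a).}
Suppose that (a) fails. By \eqref{dist} there is a nonzero $\zeta\in M$ with
$\Sigma^*\zeta\perp H^2$. As $z_0$ and $x_0$ vary, the functions $\bar Bx_0$,
together with $H^2$, span a dense subspace of $L^2$. Since $\Sigma^*\zeta\ne0$,
some $\Sigma\bar Bx_0$ is not orthogonal to $\zeta$. For this $z_0$,
\eqref{dist} gives $V_+\ne V_-$.

By \eqref{axes}, for nonzero $v_0$ and $w_0$ the form $V_++V_-$ vanishes at
$(v_0,tw_0)$ for two distinct real $t$. So its null vectors span the whole space.
The nonzero semidefinite form $V_+-V_-$ is therefore positive at one of them, and
we obtain $x_0$ with
\[ V_+(x_0)>0>V_-(x_0),\qquad v_0\ne0,\quad w_0\ne0. \]

We now construct $\Delta$. Let $N$ and $K$ be square outer functions with
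\[ N^*N=\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21},\qquad K^*K=-\Pi_{22}. \]
For $Z=(K^*)^{-1}\Pi_{21}N^{-1}$ we have $\|Z\|_\infty\le1$ and
\[ x^*\Pi x=|Nv|^2-|Kw-ZNv|^2. \]
Put $u_0=N(z_0)v_0$, and choose a constant matrix $Y_0$ with $Y_0u_0=K(z_0)w_0$.
Let $Q_0$ be the orthogonal projection onto $\CC u_0$, and let
$\Omega=Q_0+B(I-Q_0)$. Then $\Omega H^2=\{u\in H^2:u(z_0)\in\CC u_0\}$.

Let $v(z_0)=tv_0$ with $t\in\CC$. Every $w$ with $w(z_0)=tw_0$ satisfies
$Kw\in Y_0Nv+BH^2$. The supremum of $\s(v,w)$ over these $w$ is at least
$V_+(tx_0)\ge0$. Hence
\[ \operatorname{dist}\big((Y_0-Z)Nv,\,BH^2\big)\le\|Nv\|. \]
Such functions $Nv$ are dense in $\Omega H^2$. By the Nehari--Page theorem,
$\|\bar B(Y_0-Z)\Omega+Q\|_\infty\le1$ for some $Q\in H^\infty$. Since
$B\Omega^{-1}=BQ_0+I-Q_0$, the function $Y=Y_0+QB\Omega^{-1}$ lies in $H^\infty$,
and
\[ \|Y-Z\|_\infty\le1,\qquad Y(z_0)u_0=K(z_0)w_0. \]
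So $\Delta=K^{-1}YN$ is of Smirnov class, satisfies the first inequality in (b),
and has $\Delta(z_0)v_0=w_0$.

Finally, choose $s\in(0,1)$ with $V_-(v_0/s,w_0)<0$. Exchanging the players gives
$G_1$ of Smirnov class with $\Pi_{G_1}\le0$ and $G_1(z_0)w_0=v_0/s$. By convexity
in $v$, the function $G=sG_1$ satisfies $\Pi_G\le(1-s)\Pi_{22}$. Since
$G(z_0)\Delta(z_0)v_0=v_0$, condition (b) fails.

\begin{thebibliography}{99}

\bibitem{Ale} A. B. Aleksandrov, On the $A$-integrability of the boundary values
of harmonic functions, {\sl Math. Notes} 30 (1981).

\bibitem{CS} J. Carrasco and P. Seiler, Conditions for the equivalence between IQC
and graph separation stability results, {\sl Int. J. Control} 92 (2019).

\bibitem{CMR} J. A. Cima, A. L. Matheson and W. T. Ross,
{\sl The Cauchy Transform}, AMS, 2006.

\bibitem{Gan} O. Gannot, Frequency criteria for exponential stability,
arXiv:1910.10855.

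\bibitem{KPR} S. Z. Khong, I. R. Petersen and A. Rantzer, Robust stability
conditions for feedback interconnections of distributed-parameter negative
imaginary systems, {\sl Automatica} 90 (2018).

\bibitem{LP} A. Lanzon and I. R. Petersen, Stability robustness of a feedback
interconnection of systems with negative imaginary frequency response,
{\sl IEEE Trans. Automat. Control} 53 (2008).

\bibitem{Meg} A. Megretski, KYP lemma for non-strict inequalities and the
associated minimax theorem, arXiv:1008.2552.

\bibitem{MR} A. Megretski and A. Rantzer, System analysis via integral quadratic
constraints, {\sl IEEE Trans. Automat. Control} 42 (1997).

\bibitem{Page} L. B. Page, Bounded and compact vectorial Hankel operators,
{\sl Trans. Amer. Math. Soc.} 150 (1970).

\bibitem{Rao} M. Rao, Hunt's hypothesis for L\'evy processes,
{\sl Proc. Amer. Math. Soc.} 104 (1988).

\bibitem{RR} M. Rosenblum and J. Rovnyak, {\sl Hardy Classes and Operator Theory},
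Oxford University Press, 1985.

\bibitem{SV} C. W. Scherer and J. Veenman, Stability analysis by dynamic
dissipation inequalities: on merging frequency-domain techniques with time-domain
conditions, {\sl Systems Control Lett.} 121 (2018).

\bibitem{Sei} P. Seiler, Stability analysis with dissipation inequalities and
integral quadratic constraints, {\sl IEEE Trans. Automat. Control} 60 (2015).

\end{thebibliography}

\end{document}
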